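# A self-balancing stepsize for distributed convex minimization with fixed point constraints over fair networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a sum of $m$ convex functions over the common fixed points of demi-closed strongly quasi-nonexpansive operators in a compact convex subset of a Euclidean space. The users act in an arbitrary order and average earlier estimates with arbitrary weights and delays, each estimate being used finitely often. We give an explicit local stepsize rule that adds $m$ numbers to each message. With this rule, the distance from the iterates to the solution set tends to zero for every problem if and only if the communication pattern is fair. Fairness means that the weight of the information paths avoiding any given user tends to zero. On an unfair pattern, no choice of stepsizes solves all problems. Under an interior point condition and a linear error bound for each operator, we also characterize the patterns on which all runs converge to a single solution, without strict convexity. If in addition the objective grows quadratically around a unique solution, we obtain a last-iterate rate.

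**MSC:** 47H09; 47J25; 65K05; 90C25

**Keywords:** Convex; Distributed optimization; Fixed point; Row-stochastic network; Stepsize

## 1 Introduction

Let $\mathbb R^k$ be a Euclidean space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\mathcal I=\{1,\dots,m\}$, $m\ge2$, be a set of users. User $i$ privately holds a function $f_i$ and an operator $T_i$. The users wish to solve

$$
\begin{aligned}
&\text{minimize}\quad F(x):=\sum_{i\in\mathcal I}f_i(x),\\
&\text{subject to}\quad x\in X:=X_0\cap\bigcap_{i\in\mathcal I}\operatorname{Fix}T_i .
\end{aligned}\tag{1}
$$

We write $S$ for the solution set and $F^*$ for the optimal value.

Parallel and incremental methods for such problems were developed by Iiduka [5] and by Sakurai, Jimba and Iiduka [13]. In the method of Ekkarntrong, Arunrat and Nimana [3], every user applies $T_i$ to a common point and takes a proximal step on $f_i$ over $X_0$. All the results are then averaged. For vanishing nonsummable stepsizes, their main theorem gives a subsequence converging to a solution [3, Theorem 3.2]. The whole sequence converges when some $f_i$ is strictly convex [3, Theorem 3.3]. The method requires synchronous communication between all users at every iteration. It also requires equal averaging weights, as Example 4.1 shows.

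Much work has gone into relaxing such requirements when the constraints are sets or inequalities.

- Following Nedić, Ozdaglar and Parrilo [11], Margellos et al. [8] and Romao et al. [12] treat private sets with a common interior point. They use doubly stochastic weights that are bounded below, and bounded intercommunication intervals.
- The subgradient-push method [10] replaces double stochasticity by knowledge of the out-degrees. Zhang and You [16] adapt its stepsizes to unequal update rates, under bounded delays.
- Mai and Abed [7] allow row-stochastic weights on a fixed graph. They rescale the steps by an estimate of the Perron vector.
- Xie et al. [15] handle time-varying unbalanced graphs through an epigraph reformulation, under uniform joint connectivity.

These are all sufficient conditions on the network. We ask for the exact condition under which the local update of [3] can be made to solve (1), and for one stepsize rule that works whenever this is possible. We assume the following.

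(A1) Each $T_i:\mathbb R^k\to\mathbb R^k$ is $\rho_i$-strongly quasi-nonexpansive with $\rho_i>0$ and satisfies the demi-closedness principle.

(A2) Each $f_i:\mathbb R^k\to\mathbb R$ is convex.

(A3) $X_0$ is closed and convex, and $S$ is nonempty and bounded.

The order of the users, the averaging weights and the delays are imposed from outside. Our only standing restriction is that each estimate is used finitely often. Each estimate carries a vector of $m$ credits. The active user spends its own credit as a stepsize and passes it on to the other users.

Theorem 3.5 shows that, for bounded $X_0$, this rule drives the iterates to $S$ on every fair pattern, and that no stepsizes solve all problems on an unfair one. The theorem needs no constraint qualification, no balance or lower bound for the weights, and no bound on delays or intercommunication intervals. For nonexpansive operators, $X_0$ may be unbounded.

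For bounded $X_0$, under an interior point condition and a linear error bound for each operator, Theorem 3.7 gives the exact condition on the pattern for convergence to a single solution. Theorem 3.8 adds a rate under quadratic growth around a unique solution. The regularity used in these two theorems covers the projections in [8]. It is stronger than the regularity used for fixed graphs in [7].

## 2 Preliminaries

For a nonempty closed convex set $C$, we write $P_C$ for the projection and $d_C$ for the distance function. The function $\frac12d_C^2$ is convex with gradient $\mathrm{Id}-P_C$. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$, their sum is $\mathbf 1$, and the coordinates of $b\in\mathbb R^m$ are $b^j$.

Put $C_i=\operatorname{Fix}T_i$. Assumption (A1) means that

$$\|T_iv-q\|^2\le\|v-q\|^2-\rho_i\|T_iv-v\|^2\qquad(v\in\mathbb R^k,\ q\in C_i),$$

and that $v_n\to v$ and $T_iv_n-v_n\to0$ imply $v\in C_i$. The sets $C_i$ are closed and convex, so $S$ is compact and convex. Let $\rho=\min\{1,\rho_1,\dots,\rho_m\}$. For $\gamma\ge0$, define

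$$J_i^\gamma(v)=\operatorname*{argmin}_{u\in X_0}\Big\{\gamma f_i(u)+\tfrac12\|u-T_iv\|^2\Big\}.$$

A *step in* $K\subset X_0$ is a tuple $(i,\gamma,v,x)$ with $v,x\in K$ and $x=J_i^\gamma(v)$. Its *residual* is

$$R=\|T_iv-v\|^2+\|x-T_iv\|^2 .$$

The first proposition is the computation behind [3, Lemma 3.1].

**Proposition 2.1** *Every step in $X_0$ satisfies*

$$\langle T_iv-x,\,x-q\rangle\ge\gamma\big(f_i(x)-f_i(q)\big)\qquad(q\in X_0),\tag{2}$$

$$\|x-q\|^2\le\|v-q\|^2-\rho R-2\gamma\big(f_i(x)-f_i(q)\big)\qquad(q\in X_0\cap C_i).\tag{3}$$

*Proof* Inequality (2) is the optimality condition for $x$. Expanding $\|(T_iv-x)+(x-q)\|^2$ and using (2) and (A1) gives (3). □

**Proposition 2.2** *Let $K\subset X_0$ be compact and $s>0$. The residuals of the steps in $K$ with $\max\{d_{C_i}(v),d_{C_i}(x)\}\ge s$ have a positive infimum. Consequently, there is $c>0$ such that $d_{C_i}(x)\le s+cR$ for all steps in $K$.*

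*Proof* Otherwise there is a sequence of such steps, with the same $i$, along which $R\to0$ and $v$ converges. Then $x$ has the same limit, and this limit lies in $C_i$ by (A1). This is a contradiction. The second assertion follows because $d_{C_i}$ is bounded on $K$. □

We number all estimates in the order in which they are computed. The first $n_0\ge1$ of them are initial points. A *pattern* specifies, for every $n>n_0$, a user $i_n\in\mathcal I$ and weights $w_{nl}\ge0$, $1\le l<n$, with $\sum_lw_{nl}=1$. As in the totally asynchronous model of [2], we require that, for each $l$, only finitely many $w_{nl}$ are nonzero. For any sequence $\{y_n\}$, write

$$\bar y_n=\sum_{l<n}w_{nl}y_l .$$

For $N\ge n_0$, let

$$\mathcal L(N)=\{l:\ l>N,\ \text{or}\ w_{nl}>0\text{ for some }n>N\}$$

be the set of indices still in use after time $N$. These sets decrease with $N$, and $\min\mathcal L(N)\to\infty$.

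For $j\in\mathcal I$ and $N\ge n_0$, define

$$a_n^{j,N}=\begin{cases}1,&n\le N,\\ 0,&n>N,\ i_n=j,\\ \bar a_n^{j,N},&n>N,\ i_n\ne j.\end{cases}$$

This is the total weight of the information paths leading to the $n$th estimate that have avoided user $j$ since time $N$. It is nondecreasing in $N$.

**Definition 2.3** A pattern is *fair* if $a_n^{j,N}\to0$ as $n\to\infty$, for all $j$ and $N$. It *reaches consensus* if every real sequence with $y_n=\bar y_n$ for all large $n$ converges.

An *epoch sequence* is a sequence $n_0=N_0<N_1<\cdots$ such that

$$\sum_{j\in\mathcal I}a_n^{j,N_r}\le\tfrac12\qquad\text{for all }r\ge0\text{ and }n\in\mathcal L(N_{r+1}).$$

Every fair pattern has one, because $\min\mathcal L(N)\to\infty$. Epochs appear only in the analysis.

## 3 Algorithm and convergence result

Each message consists of an estimate $x_n\in X_0$ and a credit vector $b_n\in\mathbb R^m$. Both are averaged with the same weights.

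---

**Algorithm 1: Self-balancing fixed-point distributed method**

**Initialization:** Fix $\lambda>0$. For $l\le n_0$, take any $x_l\in X_0$ and set $b_l=\mathbf 1$.

**Iterative step:** For $n>n_0$, user $i=i_n$ forms $\bar x_n$ and $\bar b_n$ and computes

$$\gamma_n=\frac{\bar b_n^{\,i}}{m-1},\tag{4}$$

$$b_n=\frac{\bar b_n+\gamma_n(\mathbf 1-me_i)}{1+\gamma_n},\tag{5}$$

$$x_n=J_i^{\lambda\gamma_n}(\bar x_n).\tag{6}$$

---

We make four remarks on the algorithm.

(i) Besides its own data and $X_0$, a user needs only its label and the numbers $m$ and $\lambda$. It needs no clock, out-degree or delay bound. Replacing $f_i$ by $\lambda f_i$, we take $\lambda=1$ in all lemmas and proofs.

(ii) We call a sequence in $X_0$ a *run* if it satisfies (6) for all sufficiently large $n$. This includes the output of Algorithm 1, and also allows finitely many corrupted estimates.

(iii) Relations (5) and (6) make sense for arbitrary stepsizes $\gamma_n\ge0$. In that generality, $\sigma_n:=\sum_jb_n^j$ satisfies

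$$(1+\gamma_n)\sigma_n=\bar\sigma_n,\qquad 0<\sigma_n\le m.\tag{7}$$

By concavity, for $0<\mu\le1$,

$$\sum_{l<n}w_{nl}\sigma_l^\mu\le(\bar\sigma_n)^\mu\le(1+\mu\gamma_n)\sigma_n^\mu.\tag{8}$$

(iv) Correcting stepsizes with transmitted auxiliary variables is an idea found in [7, 16]. Spending a credit and passing it to others resembles the cash mechanism used by Abiteboul, Preda and Cobena [1] to compute page importance. Here the credits are also averaged along with the estimates, and they are discounted by $1+\gamma_n$. The discount makes the stepsizes decrease at a pace set by the network.

We first show that the credits vanish.

**Lemma 3.1** *Under (4) and (5), we have $b_n\in[0,1]^m$ and $0\le\gamma_n\le\bar\sigma_n\le2\sigma_n$. For every epoch sequence,*

$$\sigma_n\le\frac{3m}{r+3}\qquad(n>N_r).$$

*In particular, $b_n\to0$ and $\gamma_n\to0$ on a fair pattern.*

*Proof* Relations (4) and (5) give

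$$b_n^{i_n}=0,\qquad 1-b_n^j=\frac{1-\bar b_n^j}{1+\gamma_n}\quad(j\ne i_n).\tag{9}$$

By induction, $b_n\in[0,1]^m$ and $0\le\gamma_n\le\min\{1,\bar\sigma_n\}$. Then (7) gives $\bar\sigma_n\le2\sigma_n$.

Put $\theta_r=\sup\{\sigma_l:l\in\mathcal L(N_r)\}$. We claim that

$$\frac{\sigma_n}{\theta_r}\le1-b_n^j+\theta_r\,a_n^{j,N_r}\qquad(n\in\mathcal L(N_r),\ j\in\mathcal I).\tag{10}$$

The left side is at most $1$. If $n\le N_r$, the right side is at least $1$, since $b_n^j\le\sigma_n\le\theta_r$. If $n>N_r$ and $i_n=j$, the right side equals $1$. In the remaining case we use induction on $n$. Average (10) with the weights $w_{nl}$, divide by $1+\gamma_n$, and apply (7) and (9). This proves (10).

For $n\in\mathcal L(N_{r+1})$, summing (10) over $j$ gives $m\sigma_n/\theta_r\le m-\sigma_n+\theta_r/2$. Hence

$$\frac1{\sigma_n}\ge\frac{m+\theta_r}{\theta_r(m+\theta_r/2)}=\frac1{\theta_r}+\frac1{2m+\theta_r}\ge\frac1{\theta_r}+\frac1{3m}.$$

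Thus $1/\theta_{r+1}\ge1/\theta_r+1/(3m)$. Since $\theta_0\le m$, the bound follows. □

On a fair pattern the estimates need not approach each other, and arbitrarily many operator steps may occur between two visits to a user. We therefore need functions whose increase in one step is controlled by the *squared* displacement. The next lemma shows that such functions are dense, with no regularity of the constraints. Its proof is a smoothed form of the lattice argument for the Stone–Weierstrass theorem.

**Lemma 3.2** *Let $K\subset X_0$ be nonempty and compact, let $g:K\to\mathbb R$ be continuous, and let $\varepsilon>0$. There are a function $\Phi$, smooth on a neighborhood of $K$, and a constant $c$ such that $|\Phi-g|\le\varepsilon$ on $K$ and*

$$\Phi(x)-\Phi(v)\le c(\gamma+R)\quad\text{for every step in }K.\tag{11}$$

*Proof* For each $q\in K$, choose $s_q>0$ such that

- $|g(u)-g(q)|\le\varepsilon/2$ for all $u\in K$ with $\|u-q\|\le s_q$;
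- $d_{C_i}(q)\ge2s_q$ for every $i$ with $q\notin C_i$.

Let $\varphi:\mathbb R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put $\chi_q(u)=\varphi(\|u-q\|^2/s_q^2)$. We claim that there is $c_q$ with

$$\chi_q(v)-\chi_q(x)\le c_q(\gamma+R)\quad\text{for every step in }K.\tag{12}$$

If $q\in C_i$, then (3) gives $\|x-q\|^2\le\|v-q\|^2+4\gamma\max_K|f_i|$. Since $\varphi$ is nonincreasing and Lipschitz, (12) follows. If $q\notin C_i$ and $\chi_q(v)=0$, there is nothing to prove. If $q\notin C_i$ and $\chi_q(v)>0$, then $d_{C_i}(v)\ge s_q$. In this case $R$ is bounded away from zero by Proposition 2.2, while the left side of (12) is at most $1$. This proves the claim.

Choose a finite set $Q\subset K$ such that the open balls with centers $q\in Q$ and radii $s_q/2$ cover $K$. For $p>0$, put

$$H=\sum_{q\in Q}e^{-pg(q)}\chi_q,\qquad\Phi=-\frac1p\log H.$$

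On $K$ we have $e^{-p(g+\varepsilon/2)}\le H\le|Q|\,e^{-p(g-\varepsilon/2)}$. So $\Phi$ is smooth near $K$, and $|\Phi-g|\le\varepsilon$ when $p$ is large. Finally,

$$\Phi(x)-\Phi(v)=\frac1p\log\frac{H(v)}{H(x)}\le\frac{H(v)-H(x)}{pH(x)},$$

and (11) follows from (12) and $\min_KH>0$. □

We use Lyapunov functions of the form

$$V(x,b)=h(x)+\sum_{j}(b^j+\delta)\Phi_j(x)+M\|b\|^2,\qquad\delta,M\ge0.\tag{13}$$

This follows the perturbed Lyapunov function technique of stochastic approximation [6]. Relation (5) plays the role of the noise decomposition condition studied in [14].

Abbreviate $(i,\gamma,v,x,\bar b,b)=(i_n,\gamma_n,\bar x_n,x_n,\bar b_n,b_n)$. By (5), $b-\bar b=\gamma(\mathbf 1-me_i-b)$. Hence

$$\|b\|^2-\|\bar b\|^2\le2\langle b,b-\bar b\rangle\le2m\gamma\|b\|_1,$$

and therefore

$$
\begin{aligned}
V(x,b)-V(v,\bar b)\le{}&h(x)-h(v)+\gamma\Big(\sum_j\Phi_j(x)-m\Phi_i(x)\Big)\\
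&+\sum_j(\bar b^j+\delta)\big(\Phi_j(x)-\Phi_j(v)\big)\\
&-\gamma\sum_jb^j\Phi_j(x)+2mM\gamma\|b\|_1 .
\end{aligned}\tag{14}
$$

From now on, $c$ denotes a positive constant that may change from line to line. It never depends on the pattern, the step or $\delta$. The next two lemmas hold for arbitrary stepsizes $\gamma_n\ge0$, with $b_n$ defined by (5).

**Lemma 3.3** *Let $K$ be compact and convex with $S\subset K\subset X_0$, and let $\varepsilon>0$. There are $\delta>0$ and $\mu\in(0,1]$ with the following property. Suppose that $\|b_l\|_\infty\le\delta$ for $l\in\mathcal L(N)$ and $\gamma_l\le\delta$ for $l>N$. If $n>N$ and $x_1,\dots,x_n\in K$ satisfy (6) at the indices $N+1,\dots,n$, then*

$$d_S(x_n)^2\le12\varepsilon+A\sigma_n^\mu,\qquad\text{where }A=\max_{l\le N}\frac{d_S(x_l)^2}{\sigma_l^\mu}.$$

*Proof* *Step 1: the function $h$.* Fix $z\in S$ and $\eta>0$ with $\eta(\operatorname{diam}K)^2\le\varepsilon$. Define

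$$h(u)=\tfrac12d_S(u)^2+\tfrac\eta2\|u-z\|^2,\qquad G_j(u)=f_j(u)-f_j(P_Su)+\eta\big(f_j(u)-f_j(z)\big).$$

Then $\sum_jG_j=(1+\eta)(F-F^*)$. For a step in $K$, the inclusion $S\subset C_i$, the convexity of $d_S^2$ and (2) give

$$
\begin{aligned}
\tfrac12d_S(v)^2\ge\tfrac12d_S(T_iv)^2&\ge\tfrac12d_S(x)^2+\langle x-P_Sx,\,T_iv-x\rangle\\
&\ge\tfrac12d_S(x)^2+\gamma\big(f_i(x)-f_i(P_Sx)\big).
\end{aligned}
$$

Combining this with (3) for $q=z$, we get

$$h(x)-h(v)\le-\tfrac{\eta\rho}2R-\gamma G_i(x).\tag{15}$$

*Step 2: the functions $\Phi_j$.* We have $h\le\varepsilon/2$ on $S$. So $F-F^*$ is bounded away from zero on the compact set $\{u\in X\cap K:h(u)\ge\varepsilon\}$. Hence, for some $\mu\in(0,1]$, the continuous function

$$\frac1m\sum_jG_j-\mu(h-\varepsilon)$$

is positive on $X\cap K$. The subset of $K$ where it is nonpositive is compact and misses $X$, so $\sum_jd_{C_j}$ is bounded away from zero there. Thus, for large $\Lambda>0$, the functions $g_j=G_j+\Lambda d_{C_j}$ satisfy

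$$\frac1m\sum_jg_j\ge\mu(h-\varepsilon)\quad\text{on }K.$$

By Lemma 3.2, choose smooth functions $\Phi_j$ that satisfy (11) and $|m\Phi_j+g_j|\le\mu\varepsilon$ on $K$. By Proposition 2.2, $\Lambda d_{C_i}(x)\le\mu\varepsilon+cR$. So every step in $K$ satisfies

$$
\begin{aligned}
\sum_j\Phi_j(x)-m\Phi_i(x)&\le g_i(x)-\frac1m\sum_jg_j(x)+2\mu\varepsilon\\
&\le G_i(x)+cR-\mu\big(h(x)-4\varepsilon\big).
\end{aligned}\tag{16}
$$

*Step 3: convexity.* Put $L=\max_K(\sum_j\|\nabla\Phi_j\|^2)^{1/2}$ and $M=L^2/\eta$. For $\delta\in(0,1]$, define $V$ by (13) on $K\times[-\delta,\delta]^m$. Then $|V-h|\le c\delta$. The second derivative of $V-\frac12d_S^2$ in a direction $(\xi,\zeta)$ is at least

$$(\eta-c\delta)\|\xi\|^2-2L\|\xi\|\|\zeta\|+2M\|\zeta\|^2 .$$

This is nonnegative when $c\delta\le\eta/2$. So, for small $\delta$, the function $V$ is jointly convex and $|V-h|\le\varepsilon$.

*Step 4: descent.* Consider an index in $\{N+1,\dots,n\}$. There $0\le\bar b^j+\delta\le2\delta$ and $\gamma\le\delta$. Insert (11), (15) and (16) into (14), and use $|V-h|\le c\delta$. This gives

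$$V(x,b)-V(v,\bar b)\le-\big(\tfrac{\eta\rho}2-c\delta\big)R-\mu\gamma\big(V(x,b)-4\varepsilon\big)+c\delta\gamma .$$

Take $\delta$ so small that also $c\delta\le\min\{\eta\rho/2,\mu\varepsilon\}$. For $l\in\mathcal L(N)$ with $l\le n$, put $U_l=V(x_l,b_l)-5\varepsilon$. By Jensen's inequality,

$$(1+\mu\gamma_l)U_l\le\bar U_l\qquad(N<l\le n).$$

For $l\in\mathcal L(N)$ with $l\le N$, we have $U_l\le\frac12d_S(x_l)^2\le\frac A2\sigma_l^\mu$. By (8) and induction, $U_n\le\frac A2\sigma_n^\mu$. Since $\frac12d_S(x_n)^2\le U_n+6\varepsilon$, the lemma follows. □

**Lemma 3.4** *Suppose that $\gamma_n\to0$ and $b_n\to0$. Then every bounded run satisfies $d_S(x_n)\to0$. If all $T_i$ are nonexpansive, then every run is bounded.*

*Proof* For any $\delta>0$, the conditions on $b_l$ and $\gamma_l$ in Lemma 3.3 hold for all large $N$. Also $\sigma_n\to0$. Given a bounded run, apply that lemma with a set $K$ containing the run. We get $\limsup_nd_S(x_n)^2\le12\varepsilon$ for every $\varepsilon>0$.

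Now let all $T_i$ be nonexpansive, so that all $J_i^\gamma$ are nonexpansive. Let $L_0$ bound the subgradients of the $f_i$ on $S$. For $q\in S$, inequality (2) with $v=q$ gives $\|J_i^\gamma(q)-q\|\le L_0\gamma$.

Take $K=\{u\in X_0:d_S(u)\le2\}$ and $\varepsilon=1/12$. Given a run, choose $N$ so large that the conditions on $b_l$ and $\gamma_l$ in Lemma 3.3 hold, and that (6) and $L_0\gamma_n\le1$ hold for $n>N$. Fix $z\in S$. Define $x_l'=z$ for $l\le N$, and continue this sequence by (6).

Suppose that $n>N$ and $d_S(x'_l)\le1$ for all $l<n$. With $q=P_S\bar x_n'$, we have

$$d_S(x_n')\le\|\bar x_n'-q\|+\|J_{i_n}^{\gamma_n}(q)-q\|\le2.$$

So $x_n'\in K$, and Lemma 3.3 with $A=0$ improves the bound to $d_S(x_n')\le1$. By induction, $\{x_n'\}$ is bounded. Nonexpansiveness gives $\|x_n-x_n'\|\le\max_{l\le N}\|x_l-z\|$ for all $n$, so the given run is bounded too. □

We can now prove the main theorem.

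**Theorem 3.5** *For any pattern, the following statements are equivalent.*

(i) *The pattern is fair.*

(ii) *For every problem satisfying (A1)–(A3) with $X_0$ bounded, every run of Algorithm 1 satisfies $d_S(x_n)\to0$.*

(iii) *For every such problem and all initial points, there are stepsizes $\gamma_n\ge0$ for which the sequence generated by (6) satisfies $d_S(x_n)\to0$.*

*On a fair pattern, the conclusion of* (ii) *also holds for unbounded $X_0$ if all $T_i$ are nonexpansive. In either case, if the solution is unique, in particular if some $f_i$ is strictly convex, then every run converges to it.*

*Proof* Lemmas 3.1 and 3.4 show that (i) implies (ii), and they also give the last two assertions. Clearly (ii) implies (iii).

Assume (iii) and fix $j\in\mathcal I$. Consider the problem

$$X_0=[-1,1],\quad f_i=0\ \ (i\in\mathcal I),\quad T_ju=u-\tfrac12\max\{u,0\},\quad T_i=\mathrm{Id}\ \ (i\ne j).\tag{17}$$

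The operators are firmly nonexpansive, and $S=[-1,0]$. Let all initial points equal $1$. The generated sequence is positive and does not depend on the stepsizes, so (iii) gives $x_n\to0$. For each $N$, induction shows that $x_n\ge(\min_{l\le N}x_l)\,a_n^{j,N}$. Hence $a_n^{j,N}\to0$. □

To obtain convergence to a single point when $S$ is not a singleton, we add a regularity assumption.

(A4) $X_0$ is bounded. There are $z\in X_0$ and $s,\kappa>0$ such that the closed ball with center $z$ and radius $s$ lies in every $C_i$, and $d_{C_i}(u)\le\kappa\|T_iu-u\|$ for all $u\in X_0$ and $i\in\mathcal I$.

For projections, the last inequality holds with $\kappa=1$. Under (A4) there is a Lyapunov function that works from the first iteration and for all patterns.

**Lemma 3.6** *Assume (A1)–(A4). Let $\beta\ge0$ satisfy $F-F^*\ge\beta d_S^2$ on $X$. Fix $y^\circ\in S$ and $\eta\in(0,1)$, and put*

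$$h(x,y)=\tfrac{1-\eta}2\|x-y\|^2+\tfrac\eta2\|x-y^\circ\|^2 .$$

*There are a convex function $V$ on $X_0\times S\times[0,1]^m$ and a constant $c_0$, both independent of the pattern, such that*

$$h(x,y)\le V(x,y,b)\le h(x,y)+c_0\|b\|_1,\tag{18}$$

*and such that every iteration of Algorithm 1 satisfies*

$$V(x_n,y,b_n)\le V(\bar x_n,y,\bar b_n)-\frac\beta m\gamma_nd_S(x_n)^2\qquad(y\in S).\tag{19}$$

*Proof* We begin with two standard consequences of the interior point condition; for the first, compare [11].

Let $u\in X_0$ and $D=\max_jd_{C_j}(u)>0$. For each $j$, the point $(su+Dz)/(s+D)$ is a convex combination of $P_{C_j}u$ and $z+s(u-P_{C_j}u)/D$, both of which lie in $C_j$. So this point lies in $X$, and $d_X(u)\le D\operatorname{diam}(X_0)/s$. The function $F-F^*-\beta d_S^2$ is Lipschitz on $X_0$ and nonnegative on $X$. Hence, for some $\Lambda>0$,

$$F-F^*+\Lambda\sum_jd_{C_j}\ge\beta d_S^2\quad\text{on }X_0.\tag{20}$$

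Next, consider a step in $X_0$. We have

$$2s\|T_iv-v\|\le\|v-z\|^2-\|T_iv-z\|^2 .$$

This is trivial if $T_iv=v$. Otherwise it is quasi-nonexpansiveness at the fixed point $z+s(v-T_iv)/\|v-T_iv\|$. Inequality (2) with $q=v$ gives $\|x-v\|\le\|T_iv-v\|+c\gamma$, and with $q=z$ it gives $\|x-z\|^2\le\|T_iv-z\|^2+c\gamma$. Therefore

$$2s\|x-v\|\le\|v-z\|^2-\|x-z\|^2+c\gamma.\tag{21}$$

Define finite convex functions on $\mathbb R^k\times\mathbb R^k$ by

$$g_j(x,y)=f_j(x)+\Lambda d_{C_j}(x)+(1-\eta)\Big(\sum_{l\ne j}f_l(y)-F^*\Big)-\eta f_j(y^\circ).$$

For $y\in S$, the large parenthesis equals $-f_j(y)$. So (20) gives $\sum_jg_j(x,y)\ge\beta d_S(x)^2$ on $X_0\times S$. By (A4), $d_{C_i}(x)\le\|x-v\|+\kappa\|T_iv-v\|\le c\sqrt R$. Applying (3) with $q=y$ and with $q=y^\circ$, we obtain

$$h(x,y)-h(v,y)+\gamma g_i(x,y)\le-\tfrac\rho2R+c\gamma\sqrt R\le c\gamma^2.\tag{22}$$

Set

$$\Phi_j(x,y)=\frac1m\sum_{l\ne j}g_l(x,y)+A_1\|x-z\|^2+A_2,\qquad V=h+\sum_jb^j\Phi_j+M\|b\|^2 .$$

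We choose the constants in the order $A_1,M,A_2$. The $g_l$ are Lipschitz on $X_0\times S$. So, by (21), we can fix $A_1>0$ such that

$$\Phi_j(x,y)-\Phi_j(v,y)\le c\gamma\tag{23}$$

for all steps in $X_0$ and all $y\in S$.

To choose $M$, note that $h$ is strongly convex in $\xi=(x,y)$, with some modulus $\alpha>0$. Let $L$ bound the subgradients of the $\Phi_j$ on $X_0\times S$; it does not depend on $A_2$. Consider a convex combination $(\bar\xi,\bar b)=\sum_lw_l(\xi_l,b_l)$, and take $\zeta_j\in\partial\Phi_j(\bar\xi)$. Since $b_l^j\ge0$,

$$\sum_lw_lb_l^j\Phi_j(\xi_l)\ge\bar b^j\Phi_j(\bar\xi)+\sum_lw_l(b_l^j-\bar b^j)\langle\zeta_j,\xi_l-\bar\xi\rangle .$$

Hence $\sum_lw_lV(\xi_l,b_l)-V(\bar\xi,\bar b)$ is at least

$$\sum_lw_l\Big(\tfrac\alpha2\|\xi_l-\bar\xi\|^2-\sqrt m\,L\|\xi_l-\bar\xi\|\|b_l-\bar b\|+M\|b_l-\bar b\|^2\Big).$$

With $M=mL^2/(2\alpha)$ this is nonnegative, so $V$ is convex.

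Finally, $\sum_j\Phi_j-m\Phi_i=g_i-\frac1m\sum_jg_j$. Apply (14) with $\delta=0$ and $y$ fixed. Using (22), (23) and $\gamma_n\le\bar\sigma_n\le2\sigma_n$, we get

$$V(x_n,y,b_n)-V(\bar x_n,y,\bar b_n)\le-\frac\beta m\gamma_nd_S(x_n)^2+(c-A_2)\gamma_n\sigma_n,$$

where $c$ does not depend on $A_2$. Choose $A_2\ge c$ so large that all $\Phi_j$ are nonnegative on $X_0\times S$. Then (19) holds, and (18) follows from $\|b\|^2\le\|b\|_1$. □

**Theorem 3.7** *For any pattern, the following statements are equivalent.*

(i) *The pattern is fair and reaches consensus.*

(ii) *For every problem satisfying (A1)–(A4), every run of Algorithm 1 converges to a point of $S$.*

*Proof* Assume (i) and consider a run. By Theorem 3.5 and Lemma 3.1, $d_S(x_n)\to0$ and $\sigma_n\to0$. Put $D=1+\operatorname{diam}X_0$. Fix $\eta\in(0,1/2]$, and take $V$ from Lemma 3.6 with $\beta=0$. By (18), we can choose $N$ such that (6) holds for $n>N$ and

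$$V(x_l,P_Sx_l,b_l)\le\eta D^2\qquad(l\in\mathcal L(N)).$$

Define $y_l=P_Sx_l$ for $l\le N$ and $y_n=\bar y_n$ for $n>N$. This sequence lies in $S$, and it converges because the pattern reaches consensus.

Put $V_n=V(x_n,y_n,b_n)$. By (19) with $y=y_n=\bar y_n$ and the convexity of $V$, we have $V_n\le\bar V_n$ for $n>N$. Induction gives $V_n\le\eta D^2$ for $n>N$, and so $\|x_n-y_n\|\le2D\sqrt\eta$. Consequently,

$$\limsup_{n,n'\to\infty}\|x_n-x_{n'}\|\le4D\sqrt\eta .$$

Since $\eta$ is arbitrary, the run converges. Its limit lies in $S$.

Conversely, assume (ii). Problem (17) satisfies (A4) with $z=-1$, $s=1$ and $\kappa=2$. So the pattern is fair, as in the proof of Theorem 3.5. Now take $X_0=[-1,1]$, with $f_i=0$ and $T_i=\mathrm{Id}$ for all $i$. Every real sequence with $y_n=\bar y_n$ for all large $n$ is bounded, and after scaling it is a run for this problem. Hence it converges. □

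The same Lyapunov function gives a rate for the last iterate.

**Theorem 3.8** *Assume (A1)–(A4). Suppose that $S=\{x^*\}$ and that $F(u)-F^*\ge\beta\|u-x^*\|^2$ on $X$, with $\beta>0$. Let $0<\mu\le1$ and $\mu<2\lambda\beta/m$. There is a constant $C$, independent of the pattern and the initial points, such that the sequence generated by Algorithm 1 satisfies*

$$\|x_n-x^*\|^2\le C\sigma_n^\mu\qquad\text{for all }n.$$

*In particular, if $\lambda>m/(2\beta)$, we may take $\mu=1$, and then for every epoch sequence*

$$\|x_n-x^*\|^2\le\frac{3mC}{r+3}\qquad(n>N_r).$$

*Proof* After rescaling to $\lambda=1$, put $\nu=2\beta/m>\mu$. Take $V$ from Lemma 3.6 with $\eta=1/2$, and let $V_n=V(x_n,x^*,b_n)$. Here $h(x,x^*)=\frac12\|x-x^*\|^2$. By (18), (19), convexity and $\sigma_n\le m\sigma_n^\mu$,

$$(1+\nu\gamma_n)V_n\le\bar V_n+mc_0\nu\gamma_n\sigma_n^\mu .$$

Choose $A\ge\sup V$ with $A(\nu-\mu)\ge mc_0\nu$. For $l\le n_0$ we have $\sigma_l=m$, so $V_l\le A\sigma_l^\mu$. If this bound holds for all $l<n$, then (8) gives

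$$(1+\nu\gamma_n)V_n\le\big(A+A\mu\gamma_n+mc_0\nu\gamma_n\big)\sigma_n^\mu\le A(1+\nu\gamma_n)\sigma_n^\mu .$$

So the first assertion holds with $C=2A$. The second follows from Lemma 3.1. □

## 4 Examples

We now check the conditions on several patterns. In a *synchronous* pattern, the initial points are $x_{0,i}$, $i\in\mathcal I$. In round $t\ge1$, user $i$ computes $x_{t,i}$ from $\sum_jW_t(i,j)x_{t-1,j}$, where $W_t$ is row-stochastic. The pair $(t,i)$ corresponds to the index $n=mt+i$. Since $a_n^{j,N}$ is nondecreasing in $N$, it suffices to test fairness when $N$ is the end of a round.

**Example 4.1 (The parallel method)** Let $W_t(i,j)=\pi_{t,j}$, where $\pi_t$ is a probability vector. Constant $\pi_t$ is the setting of [3].

*Equal weights and prescribed stepsizes.* Suppose that $\pi_{t,j}=1/m$ and that all users take the stepsize $\gamma_t$ in round $t$, where $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. Then (5) gives

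$$b_{t,i}=\Big(\prod_{r\le t}\frac1{1+\gamma_r}\Big)\mathbf 1+\frac{\gamma_t}{1+\gamma_t}(\mathbf 1-me_i)\to0 .$$

For bounded $X_0$, Lemma 3.4 yields $d_S(x_n)\to0$, and hence $d_S(\bar x_n)\to0$. Inequality (3) with $q=P_S\bar x_n$ then gives $x_n-\bar x_n\to0$. This recovers [3, Theorems 3.2 and 3.3] for equal weights, and shows that every cluster point is a solution.

*Prescribed stepsizes cannot handle unknown weights.* Let $m=2$, $X_0=[-1,1]$, $T_i=\mathrm{Id}$, $f_1(u)=\frac12(u-1)^2$ and $f_2(u)=\frac12(u+1)^2$. Then $S=\{0\}$. Take a constant positive weight vector $\pi$ and any prescribed stepsizes $\gamma_{t,i}$. Put $\alpha_{t,i}=\gamma_{t,i}/(1+\gamma_{t,i})$ and $A_{t,i}=\sum_{r\le t}\alpha_{r,i}$. The average $v_t=\pi_1x_{t,1}+\pi_2x_{t,2}$ satisfies

$$v_t=(1-\pi_1\alpha_{t,1}-\pi_2\alpha_{t,2})\,v_{t-1}+\pi_1\alpha_{t,1}-\pi_2\alpha_{t,2}.$$

Suppose that $v_t\to0$ from every start. Comparing two starts gives $A_{t,1}+A_{t,2}\to\infty$. Summing the recursion then gives $\pi_1A_{t,1}-\pi_2A_{t,2}=o(A_{t,1}+A_{t,2})$, that is,

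$$\frac{A_{t,1}}{A_{t,1}+A_{t,2}}\to\pi_2 .$$

So given stepsizes work for at most one $\pi$, and common stepsizes work only for $\pi=(\frac12,\frac12)$. In particular, the theorems of [3] must be read with equal weights.

*Algorithm 1.* Let $\pi_t$ be arbitrary. If $N$ is the end of round $\tau$, then for $i\ne j$ and $t>\tau$,

$$a_{t,i}^{j,N}=\prod_{r=\tau+2}^t(1-\pi_{r,j}).$$

So the pattern is fair exactly when $\sum_t\pi_{t,j}=\infty$ for every $j$. It always reaches consensus. Theorems 3.5 and 3.7 therefore cover weights that are unequal, vary in time, or tend to zero for some users, provided these sums diverge.

**Example 4.2 (Time-varying row-stochastic networks)** Suppose that the diagonal entries and all nonzero entries of $W_t$ are at least $\alpha>0$. Assume one of the following.

(a) The union of the directed graphs of any $B$ consecutive rounds is strongly connected.

(b) The graphs are undirected, though the weights need not be symmetric, and their union from any round onward is connected.

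We recall a classical argument from consensus theory; see [2, 9]. Follow one column of $W_t\cdots W_{\tau+1}$ as $t$ grows. Its support never shrinks. In case (a), the support grows within every $B$ rounds until it is full. In case (b), the smallest positive entry can decrease only in a round in which the support grows, and then it retains at least the fraction $\alpha$ of its value. So, for every $\tau$, some product $W_t\cdots W_{\tau+1}$ has all entries at least $\zeta$. Here $\zeta=\alpha^{(m-1)B}$ in case (a), and $\zeta=\alpha^{m-1}$ in case (b).

Over such a block, the spread of a pure averaging sequence is multiplied by at most $1-\zeta$. The same holds for $\max_ia_{t,i}^{j,N}$ when round $\tau$ comes after $N$, because $a_{\tau,j}^{j,N}=0$. The pattern is therefore fair and reaches consensus. In case (b), no bound on the intercommunication intervals is needed. In case (a), epochs of bounded length exist. So, under the assumptions of Theorem 3.8 with $\lambda>m/(2\beta)$, we get $\|x_{t,i}-x^*\|^2=O(1/t)$.

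**Example 4.3 (Incremental method in an arbitrary order)** Let $w_{n,n-1}=1$, so that a single estimate is passed among the users. This pattern reaches consensus. It is fair exactly when every user acts infinitely often, whatever the frequencies and gaps. This is the order condition under which products of paracontractions find a common fixed point [4]. By Theorem 3.5, for bounded $X_0$ the same condition suffices to minimize $F$ over $X$.

**Example 4.4 (Unbounded delays, and fairness without consensus)** Suppose that every late update gives total weight at least $\alpha>0$ to estimates computed by each user. Their ages may be arbitrary, subject to each estimate being used finitely often. Then

$$\limsup_na_n^{j,N}\le(1-\alpha)\limsup_na_n^{j,N},$$

so the pattern is fair. No growth condition on the delays is needed.

Finally, let $W_t$ be a fixed cyclic permutation matrix. Then $m$ estimates travel around a ring and are never averaged. This pattern is fair but does not reach consensus. Thus the conditions in Theorems 3.5 and 3.7 are different.
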